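# Smoothed complexity of the global Pareto front in nonsmooth constrained multiobjective DC optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Descent methods for multiobjective problems whose functions are differences of convex (DC) functions return one point, which need not be globally optimal. In this paper, we study how many oracle calls it takes to approximate and certify the whole global Pareto front with accuracy $\varepsilon$. The problem has $n$ variables in a compact convex set, $2\le k\le n$ objectives and $m$ constraints. The DC components have a known Lipschitz bound and are evaluated separately. We give a subdivision method which needs $O(\varepsilon^{-n/2})$ calls when constraint violations up to $\varepsilon$ are allowed. If the functions are perturbed by affine terms with independent coefficients uniform on $[-\sigma,\sigma]$, the expected number of calls is $O(\sigma^{-(n-k+1)}\varepsilon^{-(k-1)/2})$, and exactly feasible solutions are obtained at the same rate in $\varepsilon$. The constants depend only on $n$, $k$ and $m$. Among methods which are correct on the whole problem class, both exponents of $\varepsilon$ are optimal, and the exponent of $\sigma$ is optimal when $2(k-1)>n$. If such a method sees the functions but not their DC components, it can need a number of calls of order $\varepsilon^{-(n+k-1)/2}$ even after the perturbation.

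**Keywords:** Multiobjective optimization, Nonsmooth optimization, DC programming, Global optimization, Smoothed analysis, Oracle complexity

## 1 Introduction

A decision maker facing several conflicting goals needs to know which compromises are attainable. This information is contained in the Pareto front. For a convex problem with $k$ objectives, the front has a polyhedral approximation with accuracy $\varepsilon$ and $O(\varepsilon^{-(k-1)/2})$ facets [6]. For a nonconvex problem, the front may be disconnected, and a locally optimal compromise may be dominated by a distant point.

Many nonsmooth nonconvex models are built from DC functions. Local methods for multiobjective DC problems include the proximal methods in [12, 23] and the multiobjective double bundle method of Montonen and Joki [18], which extends the method in [13]. In the experiments of [18], the DC method often found better solutions than a general nonconvex method. Its authors attribute this to a model which follows both DC components, and they suggest approximating the set of optima by repeated runs. This raises two questions. What does it cost to obtain the whole global front of a DC problem? Does access to the DC components provably reduce this cost? For local optimization with the classical DC algorithm, the decomposition gives no worst-case gain over steepest descent [10].

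Global fronts can be enclosed by branch-and-bound methods (see e.g. [7]). With one objective, the cost of a certificate is known for Lipschitz functions [2], and it has been bounded for cutting plane approximations of a smooth DC component [19]. In the worst case, the exponent of $\varepsilon$ grows with the number of variables. Faster rates are known near nondegenerate smooth minima [5]. Similarly, the Pareto critical set of a generic smooth problem has dimension $k-1$ [21], and it admits second order piecewise linear approximations under regularity assumptions [14]. These arguments need derivatives which DC functions do not have.

The aim of this paper is to answer both questions in the framework of smoothed analysis [22]. An adversary chooses the problem, a random affine function of size $\sigma$ is added to each objective and constraint, and the expected cost of solving the perturbed problem is measured. This model has been used to bound the number of Pareto optima of discrete problems [3, 17]. We obtain the following numbers of oracle calls for methods which must be correct on every problem with normalized Lipschitz components. Here $n$, $2\le k\le n$ and the number of constraints are fixed, and constraint violations up to $\varepsilon$ are allowed.

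| Information | Worst case | Smoothed, $\sigma$ small and fixed |
|---|---|---|
| DC components | $\Theta(\varepsilon^{-n/2})$ | $\Theta(\varepsilon^{-(k-1)/2})$ |
| functions only | at least of order $\varepsilon^{-n}$ | at least of order $\varepsilon^{-(n+k-1)/2}$ |

Thus, a perturbed nonsmooth DC problem has the same exponent as a convex front. With two objectives, the rate is $\varepsilon^{-1/2}$ in every dimension, whereas at least order $\varepsilon^{-(n+1)/2}$ is needed without the components. In the smoothed model, exact feasibility does not change the rate in $\varepsilon$. We assume no smoothness, polyhedrality or constraint qualification. To our knowledge, this is the first bound for global fronts of general nonsmooth DC problems in which the exponent of $\varepsilon$ does not depend on $n$.

The basic idea is to linearize the problem on cells whose shapes are read from the DC components. The cells are function versions of Macbeath regions [15]. Such regions were used in [8], and through it in [9], to bound the size of sets of tangent planes of convex and DC surfaces, and hierarchies of them appear in computational geometry [1]. Our main step is to bound the probability that a cell passes a Pareto criticality test by the volume of its polar body. These volumes have a bounded sum for every DC problem.

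The results concern oracle calls in a fixed dimension, and the constants grow at least exponentially with $n$. For $2(k-1)\le n$, we determine the exponent of $\sigma$ only within a factor of two.

The paper is organized as follows. Section 2 states the problem and the assumptions. In Section 3, we derive the method and prove the upper bounds. Section 4 gives the lower bounds and the comparison with general nonconvex methods. Section 5 concludes the paper.

## 2 Preliminaries

We consider the problem

$$\min_{x\in X}\ f_1(x),\dots,f_k(x),\qquad X=\{x\in\Omega\mid f_l(x)\le 0,\ l\in L\},\tag{1}$$

where $I=\{1,\dots,k\}$ indexes the objectives, $L=\{k+1,\dots,k+m\}$ indexes the constraints, $2\le k\le n$ and $m\ge0$. Each function is given as $f_a=p_a-q_a$ with convex *DC components* $p_a,q_a:\mathbb R^n\to\mathbb R$. We write $f=(f_1,\dots,f_k)$ and denote the closed Euclidean unit ball by $B$. The letters $C$ and $c$ denote positive constants which depend only on $n$, $k$ and $m$ and may change from line to line.

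**A1:** The set $\Omega\subseteq B$ is nonempty, compact, convex and known, and all DC components are $1$-Lipschitz on $2B$.

Once Lipschitz bounds are known, A1 is a matter of scaling. An *oracle call* at $x\in\mathbb R^n$ returns the value and one arbitrary subgradient of every component. For the smoothed bounds, we use the following model.

**A2:** The set $\Omega$ is as in A1, $p_a(x)=\bar p_a(x)+v_a^Tx+b_a$ and $q_a=\bar q_a$. The *base components* $\bar p_a,\bar q_a$ are fixed, convex and $\frac12$-Lipschitz on $2B$. The numbers $b_a$ and the coordinates of the vectors $v_a$ are independent and uniform on $[-\sigma,\sigma]$, where $0<\sigma\le1/(2\sqrt n)$.

Under A2, every outcome satisfies A1. Our method knows neither $\sigma$ nor the base components.

A point $x^*\in X$ is a *weak Pareto optimum* if no $x\in X$ satisfies $f_i(x)<f_i(x^*)$ for all $i\in I$. Local weak Pareto optima are defined in the same way on a neighbourhood. For $J\subseteq L$, let $\Delta(J)$ be the set of probability vectors indexed by $I\cup J$, and let $\lambda(I)=\sum_{i\in I}\lambda_i$. We call $x\in X$ *Pareto critical* if

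$$0\in\sum_a\lambda_a\big(\partial p_a(x)-\partial q_a(x)\big)+N_\Omega(x)\quad\text{for some }\lambda\in\Delta(\{l\in L\mid f_l(x)=0\}),\tag{2}$$

where $N_\Omega$ is the normal cone. This is the Fritz John form of the condition in [12, 18]. A local weak Pareto optimum $x^*$ is a local minimizer on $\Omega$ of the *improvement function* $\max\{f_i(x)-f_i(x^*),\,f_l(x)\mid i\in I,\ l\in L\}$. Hence it is Pareto critical by the subdifferential calculus of [4].

The front is described by reference points $u\in\mathbb R^k$ (see e.g. [16]). Let

$$\varphi(u)=\min_{x\in X}\max_{i\in I}\,\{f_i(x)-u_i\},$$

with $\varphi=+\infty$ if $X=\emptyset$. Every minimizer is a weak Pareto optimum, and every weak Pareto optimum $x$ is a minimizer for $u=f(x)$.

**Definition 2.1.** Let $\varepsilon\in(0,1]$ and $\delta\in[0,\varepsilon]$. An *$(\varepsilon,\delta)$-solution* of (1) is either a correct report that $X=\emptyset$, or a rule which, without further oracle calls, assigns to every $u\in\mathbb R^k$ a number $t(u)$ and a point $x(u)\in\Omega$ such that

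$$t(u)\le\varphi(u),\qquad f_i(x(u))\le u_i+t(u)+\varepsilon\ \ (i\in I),\qquad f_l(x(u))\le\delta\ \ (l\in L).$$

Such a rule covers the whole front: for $x\in X$ and $u=f(x)$, we get $f_i(x(u))\le f_i(x)+\varepsilon$ for all $i\in I$. Moreover, no feasible point improves any $x(u)$ by more than $\varepsilon$ in all objectives.

Finally, we recall four standard facts [11, 20].

* **(F1)** If $s$ is the centroid of a convex body $S\subset\mathbb R^n$, then $s-\frac1n(S-s)\subseteq S$. Consequently, $S-S\subseteq(n+1)(S-s)$.
* **(F2)** A convex body $M=-M$ and its polar $M^\circ$ satisfy $\operatorname{vol}M\cdot\operatorname{vol}M^\circ\ge c$.
* **(F3)** In a normed space of dimension $d$, a subset of a ball of radius $R$ has an $r$-net consisting of at most $(1+2R/r)^d$ of its points.
* **(F4)** For a convex $h:\mathbb R^n\to\mathbb R$ and $\tau>0$, the set $\partial_\tau h(y)=\{w\mid h(x)\ge h(y)+w^T(x-y)-\tau\text{ for all }x\}$ is compact and convex. Its support function is $d\mapsto\inf_{t>0}(h(y+td)-h(y)+\tau)/t$.

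## 3 Subdivision method for multiobjective DC problems

The method covers the Pareto critical set by cells on which all functions are affine up to an error $\tau$, and it repeatedly halves $\tau$. Throughout this section, A1 is valid and $0<\tau\le1$.

### 3.1 Cells and local models

We collect the curvature of the problem into the convex function

$$h(x)=\sum_{a\in I\cup L}\big(p_a(x)+q_a(x)\big)+\operatorname{dist}(x,\Omega)+\tfrac12\|x\|^2.$$

It is $K$-Lipschitz on $2B$ with $K=2(k+m)+3$, and one oracle call gives its value. Define

$$M(y,\tau)=\{d\mid h(y+d)+h(y-d)-2h(y)\le\tau\},\qquad Q(y,\tau)=\tau M(y,\tau)^\circ.$$

Both sets are symmetric convex bodies. **They do not depend on the perturbation in A2**, since affine functions have zero second differences. We omit $\tau$ when it is fixed. As an illustration, for the function $|x_1|+\frac12\|x\|^2$ and a point on the kink, the set $M$ has width of order $\tau$ across the kink and of order $\sqrt\tau$ along it.

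Let $\theta=1/(272n)$. The next two lemmas adapt known properties of Macbeath regions [1, 8] to functions.

**Lemma 3.1.** *The following properties hold:*

*(i) $M(y,\tau)\subseteq\sqrt\tau B\subseteq Q(y,\tau)$ and $M(y,\tau/2)\subseteq M(y,\tau)\subseteq2M(y,\tau/2)$. For $y\in\Omega$, we have $\frac1{2K}B\subseteq M(y,1)$.*

*(ii) Let $\psi$ be $h$, a DC component or $\operatorname{dist}(\cdot,\Omega)$, and let $\zeta\in\partial\psi(y)$ and $d\in M(y)$. Then $0\le\psi(y+d)-\psi(y)-\zeta^Td\le\tau$. If $x\in y+\frac12M(y)$ and $\zeta'\in\partial\psi(x)$, then $|(\zeta'-\zeta)^Td|\le2\tau$.*

*(iii) If $x\in y+\frac18M(y)$, then $\frac14M(y)\subseteq M(x)\subseteq4M(y)$.*

*(iv) If $y+\theta M(y)$ meets $z+\theta M(z)$, then $\frac1{16}M(z)\subseteq M(y)\subseteq16M(z)$ and $y\in z+17\theta M(z)$.*

*Proof.* (i) The second difference of $h$ is convex in $d$, vanishes at $d=0$ and is at least $\|d\|^2$. For $y\in\Omega$ and $\|d\|\le1$, it is at most $2K\|d\|$.

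(ii) Put $E(d)=\psi(y+d)-\psi(y)-\zeta^Td\ge0$. Since $h-\psi$ is convex, $E(d)+E(-d)\le\tau$ on $M(y)$. With $e=x-y$, we have $\zeta'-\zeta\in\partial E(e)$. Thus $\pm\frac12(\zeta'-\zeta)^Td\le E(e\pm\frac12d)-E(e)\le\tau$.

(iii) Take $\psi=h$ and suppose first only that $e=x-y\in\frac12M(y)$. For $d\in\frac12M(y)$, the second difference at $x$ equals $E(e+d)+E(e-d)-2E(e)\le2\tau$. Hence $\frac14M(y)\subseteq M(x)$. If $e\in\frac18M(y)$, this gives $y-x\in\frac12M(x)$, and we may exchange $x$ and $y$.

(iv) Apply (iii) twice at a common point. Then $y-z\in\theta M(z)+\theta M(y)\subseteq17\theta M(z)$. □

We call a finite set $Y\subseteq\Omega$ *separated* at level $\tau$ if the sets $y+\theta M(y,\tau)$, $y\in Y$, are pairwise disjoint.

**Lemma 3.2.** *Every separated set $Y$ satisfies $\sum_{y\in Y}\operatorname{vol}Q(y)\le C$ and $|Y|\le C\tau^{-n/2}$.*

*Proof.* Let $S_y=\partial_\tau h(y)$. Testing its definition with $\|x-y\|=1$ shows that $S_y\subseteq(K+1)B$. With $E$ as above for $\psi=h$, (F4) gives the width of $S_y$ in the direction $d$:

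$$\max_{w,w'\in S_y}(w-w')^Td=\inf_{t>0}\frac{E(td)+\tau}t+\inf_{t>0}\frac{E(-td)+\tau}t.$$

If $d$ is on the boundary of $M(y)$, then $E(d)+E(-d)=\tau$, and we may assume $E(d)\ge\tau/2$. The first quotient is then at least $\tau/2$ for $t\ge1$ by convexity, and at least $\tau$ for $t\le1$. Writing $\|\cdot\|_{M}$ for the norm with unit ball $M$, we conclude that

$$\max_{w,w'\in S_y}(w-w')^Td\ge\tfrac\tau2\|d\|_{M(y)}\quad\text{for all }d.\tag{3}$$

Equivalently, $Q(y)\subseteq2(S_y-S_y)$. Let $s_y$ be the centroid of $S_y$ and $W_y=\frac12(s_y+S_y)\subseteq S_y$. By (F1), $\operatorname{vol}Q(y)\le C\operatorname{vol}W_y$. Thus, the first claim follows if every point $w$ belongs to at most $C$ of the sets $W_y$.

Among the points $y\in Y$ with $w\in W_y$, fix one with the smallest $\operatorname{vol}M(y)$. Let $y'$ be any of these points and $x=y'+d$ with $d\in M(y')$. From $w\in S_{y'}$, we obtain

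$$h(y')-h(y)-w^T(y'-y)\le\tau,\qquad h(x)\le\tau+2h(y')-h(y'-d)\le h(y')+w^Td+2\tau.$$

Hence the affine function $\ell(s)=h(x)-h(y)-s^T(x-y)+\tau$, which is nonnegative on $S_y$, satisfies $\ell(w)\le4\tau$. Since $w\in W_y$, we get $\ell(s_y)\le8\tau$, and (F1) gives $\ell\le8(n+1)\tau$ on $S_y$. By (3), $x\in y+16(n+1)M(y)$. This set therefore contains all the disjoint sets $y'+\theta M(y')$, each of volume at least $\theta^n\operatorname{vol}M(y)$. Their number is at most $(16(n+1)/\theta)^n$.

For the second claim, disjointness gives $\sum_y\operatorname{vol}M(y)\le C$. By (F2) and the Cauchy–Schwarz inequality,

$$c\,\tau^{n/2}|Y|\le\sum_{y\in Y}\big(\operatorname{vol}M(y)\operatorname{vol}Q(y)\big)^{1/2}\le C.\qquad\square$$

The method does not need $M(y,\tau)$ exactly. A *frame* at $(y,\tau)$ is a polytope $P=\operatorname{conv}\{\pm d_1,\dots,\pm d_n\}$ with $P\subseteq M(y,\tau)\subseteq2nP$.

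**Lemma 3.3.** *Suppose that a known symmetric convex body $P_0$ satisfies $\kappa^{-1}P_0\subseteq M(y,\tau)\subseteq\kappa P_0$. Then a frame at $(y,\tau)$ can be computed with at most $1+2(1+8\kappa^2)^n$ oracle calls.*

*Proof.* Write $M=M(y,\tau)$. By (F3), choose a set $G$ of at most $(1+8\kappa^2)^n$ points with $\kappa P_0\subseteq G+\frac1{4\kappa}P_0$. Evaluating $h$ at $y$ and at $y\pm d$ for $d\in G$ determines $G'=G\cap M$. We have $\frac34M\subseteq G'+\frac14M$, and comparing support functions gives $\frac12M\subseteq\operatorname{conv}G'$. Choose $d_1,\dots,d_n\in G'$ with the largest absolute determinant. By Cramer's rule, each point of $G'$ has coordinates in $[-1,1]$ in this basis. Hence $G'\subseteq nP$ and $M\subseteq2nP$. □

A *cell* of level $\tau$ is a set $y+\frac18P$, where $y\in\Omega$ and $P$ is a frame at $(y,\tau)$. Let $\xi_a$ be the difference of the subgradients of $p_a$ and $q_a$ returned at the centre $y$. The *local models* $\hat f_a(x)=f_a(y)+\xi_a^T(x-y)$ satisfy, by Lemma 3.1 (ii),

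$$|f_a(x)-\hat f_a(x)|\le\tau\quad\text{and}\quad\operatorname{dist}(x,\Omega)\le\tau\qquad\text{for all }x\in y+P.\tag{4}$$

### 3.2 Testing criticality and restoring feasibility

For a cell with centre $y$, let $L_y=\{l\in L\mid f_l(y)\ge-2\sqrt\tau\}$ and $\xi_\lambda=\sum_a\lambda_a\xi_a$. Given $\alpha\in[0,1]$, we call the cell *$\alpha$-critical* if $f_l(y)\le2\sqrt\tau$ for all $l\in L$ and

$$\max_{d\in P}\xi_\lambda^Td\le8\tau\quad\text{for some }\lambda\in\Delta(L_y)\text{ with }\lambda(I)\le\alpha.\tag{5}$$

This is a linear feasibility problem. A $1$-critical cell is simply called *critical*.

**Lemma 3.4.** *If a cell contains a point $x\in X$ satisfying (2) with the multiplier $\lambda$, then the cell is $\lambda(I)$-critical.*

*Proof.* We have $|f_l(x)-f_l(y)|\le2\sqrt\tau$. Thus $f_l(y)\le2\sqrt\tau$ for all $l\in L$, and the constraints active at $x$ belong to $L_y$. Write (2) as $\sum_a\lambda_a\xi'_a+\nu=0$ with $\nu\in N_\Omega(x)$. Then $\|\nu\|\le2$, so $\nu/2$ is a subgradient of $\operatorname{dist}(\cdot,\Omega)$ at $x$, while $0$ is one at $y$. For $d\in P$, Lemma 3.1 (ii) gives $|\nu^Td|\le4\tau$ and $|(\xi_a-\xi_a')^Td|\le4\tau$. This proves (5). □

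The models guarantee feasibility only up to an error of order $\tau$. To remove this error, we look for a *correction* of the cell, that is, a vector $d_y\in\frac12P$ with

$$\xi_i^Td_y\le\varepsilon/2\ \ (i\in I),\qquad\xi_l^Td_y\le\delta-4\tau\ \ (l\in L_y).\tag{6}$$

**Lemma 3.5.** *Consider a critical cell of level $\tau\le\varepsilon/8$.*

*(i) Let $d_y$ be a correction, and let $z$ be a point of the cell with $\hat f_l(z)\le\tau$ for all $l\in L$. Then the projection $x$ of $z+d_y$ onto $\Omega$ satisfies $f_i(x)\le\hat f_i(z)-\tau+\varepsilon$ for $i\in I$ and $f_l(x)\le\delta$ for $l\in L$.*

*(ii) If there is no correction, then the cell is $(8\tau/\varepsilon)$-critical.*

*Proof.* (i) Since $z+d_y\in y+P$ and each $f_a$ is $2$-Lipschitz on $2B$, (4) gives $f_a(x)\le\hat f_a(z)+\xi_a^Td_y+3\tau$. Together with (6), this proves the claim for $a\in I\cup L_y$. For $l\in L\setminus L_y$, the bound $\|x-y\|\le\sqrt\tau$ gives $f_l(x)\le f_l(y)+2\sqrt\tau<0$.

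(ii) By the minimax theorem, there is $\lambda\in\Delta(L_y)$ such that

$$-\tfrac12\max_{d\in P}\xi_\lambda^Td>\tfrac\varepsilon2\lambda(I)+(\delta-4\tau)(1-\lambda(I)).$$

Hence $\max_{d\in P}\xi_\lambda^Td+\varepsilon\lambda(I)<8\tau$, and both terms on the left are nonnegative. □

### 3.3 Algorithm

---

**Algorithm 1** Subdivision method for multiobjective DC problems

**Data:** The accuracy $\varepsilon\in(0,1]$ and the feasibility tolerance $\delta\in[0,\varepsilon]$.

**Step 0.** *(Initialization)* Set $\tau=1$, $R=\Omega$ and $\mathcal A=\emptyset$.

**Step 1.** *(Covering)* Set $\mathcal C=\emptyset$. While some $y\in R$ belongs to no cell of $\mathcal C$, compute a frame $P$ at $(y,\tau)$ and the local models at $y$, and add the cell $y+\frac18P$ to $\mathcal C$.

**Step 2.** *(Criticality test)* Delete from $\mathcal C$ all cells which are not critical.

**Step 3.** *(Acceptance)* If $\tau\le\varepsilon/8$, move every cell having a correction from $\mathcal C$ to $\mathcal A$, and store the correction.

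**Step 4.** *(Refinement)* If $\mathcal C=\emptyset$, then STOP. Otherwise, let $R$ be the part of $\Omega$ covered by the cells of $\mathcal C$, set $\tau=\tau/2$ and go to Step 1.

---

After termination, a reference point $u$ is handled as follows. For each cell of $\mathcal A$, with its own level and models, solve the linear program

$$\min\Big\{\max_{i\in I}\{\hat f_i(z)-\tau-u_i\}\ \Big|\ z\in y+\tfrac18P,\ \hat f_l(z)\le\tau\text{ for all }l\in L\Big\}.\tag{7}$$

Let $t(u)$ be the smallest optimal value, and let $x(u)$ be the projection of the corresponding point $z+d_y$ onto $\Omega$. If no program is feasible, report $X=\emptyset$.

**Theorem 3.6.** *Let A1 be valid. If Algorithm 1 stops, then the cells of $\mathcal A$ cover all Pareto critical points, and the above rule is an $(\varepsilon,\delta)$-solution.*

*Proof.* By Lemma 3.4 and induction, whenever Step 1 begins, each Pareto critical point lies in $R$ or in a cell of $\mathcal A$. The same lemma shows that at termination it lies in a cell of $\mathcal A$. If $X\ne\emptyset$, a minimizer defining $\varphi(u)$ is Pareto critical. By (4), it is feasible in one of the programs (7), with an objective value of at most $\varphi(u)$. Thus $t(u)\le\varphi(u)$, and a report of infeasibility is always correct. The remaining inequalities follow from Lemma 3.5 (i). □

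### 3.4 Complexity

We first reduce the cost to the number $N_\tau$ of cells which are left in $\mathcal C$ in Step 4 at level $\tau$. We put $N_\tau=0$ if this level is not reached.

**Lemma 3.7.** *The centres created at each level form a separated set. Algorithm 1 uses at most $C(1+\sum_\tau N_\tau)$ oracle calls, where the sum is over $\tau=1,\frac12,\frac14,\dots$*

*Proof.* If $y'$ is created after $y$ at the same level, then $y'$ is outside $y+\frac18P$. This cell contains $y+\frac1{16n}M(y)=y+17\theta M(y)$. By Lemma 3.1 (iv), the centres are separated. By Lemma 3.2, Step 1 is finite and creates at most $C$ cells at level $1$. Their frames are obtained from Lemma 3.3 with $P_0=B$ and $\kappa=2K$.

A centre $y'$ of level $\tau/2$ lies in a remaining cell $y+\frac18P$ of level $\tau$. Lemma 3.1 (i) and (iii) give

$$\tfrac18M(y,\tau)\subseteq M(y',\tau/2)\subseteq4M(y,\tau).$$

Thus Lemma 3.3 applies with $P_0=P$ and $\kappa=8n$. Furthermore, the disjoint sets $y'+\theta M(y',\tau/2)$ lie in $y+M(y,\tau)$ and have volume at least $(\theta/8)^n\operatorname{vol}M(y,\tau)$. Hence each remaining cell contains at most $C$ new centres. □

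The following estimate is the core of the analysis. Each nearly active constraint adds one dimension to the set of multipliers, but it is nearly active only with a small probability. The two effects cancel.

**Lemma 3.8.** *Let A2 be valid. There are random variables $N(\tau,\alpha)$ such that every family of cells of level $\tau$ with separated centres contains at most $N(\tau,\alpha)$ cells which are $\alpha$-critical, and*

$$\mathbb E\,N(\tau,1)\le C\sigma^{-(n-k+1)}\tau^{-(k-1)/2},\tag{8}$$

$$\mathbb E\,N(\tau,\alpha)\le C\sigma^{-n-1}\sqrt\tau\,\big(1+\alpha/\sqrt\tau\big)^k\qquad\text{if }\alpha<1\text{ and }\tau\le\sigma^2.\tag{9}$$

*The family and the returned subgradients may depend on the perturbation.*

*Proof.* For $\tau>\sigma^2$, the bound (8) follows from Lemma 3.2. Hence we assume that $\eta=\sqrt\tau/\sigma\le1$.

*Reduction to fixed centres.* Fix a maximal separated set $Z\subseteq\Omega$. It exists by Lemma 3.2, and it can be chosen independently of the perturbation. Assign each centre $y$ of the family to some $z\in Z$ for which $y+\theta M(y)$ meets $z+\theta M(z)$. By Lemma 3.1 (iv), the set $y+\theta M(y)$ lies in $z+33\theta M(z)$ and has volume at least $(\theta/16)^n\operatorname{vol}M(z)$. Thus at most $528^n$ centres are assigned to one $z$.

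For each $z$, fix vectors $\bar\xi_a\in\partial\bar p_a(z)-\partial\bar q_a(z)$, and note that $\|\bar\xi_a\|\le1$. Put $\Gamma\lambda=\sum_a\lambda_a\bar\xi_a$ and $V\lambda=\sum_a\lambda_av_a$. Suppose that an $\alpha$-critical cell $y+\frac18P$ is assigned to $z$. Lemma 3.1 gives $M(z)\subseteq32nP$ and $\xi_a-\bar\xi_a-v_a\in4Q(z)$. Therefore, with $J=L_y$,

$$|f_l(z)|\le4\sqrt\tau\quad\text{for all }l\in J,\tag{10}$$

$$(\Gamma+V)\lambda\in260n\,Q(z)\quad\text{for some }\lambda\in\Delta(J)\text{ with }\lambda(I)\le\alpha.\tag{11}$$

Define $N(\tau,\alpha)$ as $528^n$ times the number of pairs $(z,J)$, where $z\in Z$ and $J\subseteq L$, satisfying (10) and (11). We fix such a pair, write $Q=Q(z)$ and estimate the probability of these conditions.

*A net of multipliers.* On $\mathbb R^{I\cup J}$, consider the nonrandom norm

$$\|\mu\|_*=\|\Gamma\mu\|_Q+\|\mu\|_1/\eta.$$

Since $\sqrt\tau B\subseteq Q$ and $\|v_a\|\le\sqrt n\sigma$, every outcome satisfies

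$$\|V\mu\|_Q\le\sqrt n\,\|\mu\|_1/\eta,\qquad\|(\Gamma+V)\mu\|_Q\le\sqrt n\,\|\mu\|_*,\qquad\|\mu\|_*\le2\|\mu\|_1/\sqrt\tau.\tag{12}$$

By the first inequality, any multiplier in (11) belongs to the nonrandom set

$$\Lambda=\{\lambda\in\Delta(J)\mid\lambda(I)\le\alpha,\ \|\lambda\|_*\le262n/\eta\}.$$

This set lies in an affine space of dimension $k+|J|-1$. By (F3), it has a $C$-net $\Lambda'\subseteq\Lambda$ in the norm $\|\cdot\|_*$ with

$$|\Lambda'|\le C\eta^{-(k+|J|-1)}.\tag{13}$$

For $\alpha<1$ we need another bound. In this case $\Lambda$ is empty unless $J\neq\emptyset$. Cover $[0,\alpha]^I$ by at most $(1+\alpha/\sqrt\tau)^k$ cubes with side $\sqrt\tau$, and consider those $\lambda\in\Lambda$ whose objective part lies in one cube. Replace this part by a fixed corner of the cube, and adjust one fixed coordinate in $J$ so that the sum remains $1$. By (12), this moves $\lambda$ by at most $4k$ in the norm $\|\cdot\|_*$. The new vectors have norm at most $C/\eta$ and lie in an affine space of dimension $|J|-1$. Hence $\Lambda$ has a $C$-net $\Lambda'\subseteq\Lambda$ with

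$$|\Lambda'|\le C\big(1+\alpha/\sqrt\tau\big)^k\eta^{-(|J|-1)}.\tag{14}$$

*Probabilities.* If (11) holds, then (12) gives $(\Gamma+V)\lambda\in CQ$ for some $\lambda\in\Lambda'$. A fixed $\lambda\in\Lambda'$ has a coordinate $\lambda_a\ge1/(k+m)$. Conditioning on all vectors except $v_a$ shows that the density of $V\lambda$ is at most $C\sigma^{-n}$. Thus (11) has probability at most $C|\Lambda'|\sigma^{-n}\operatorname{vol}Q$.

The condition (11) does not involve the numbers $b_l$. Given all the vectors $v_a$, the condition (10) confines each $b_l$, $l\in J$, to an interval of length $8\sqrt\tau$. Its conditional probability is therefore at most $(4\eta)^{|J|}$. Consequently,

$$\mathbb P\big[(10)\text{ and }(11)\big]\le C\,\eta^{|J|}\,|\Lambda'|\,\sigma^{-n}\operatorname{vol}Q(z).$$

We insert (13) or (14), and sum over $J$ and $z$. Since $\sum_z\operatorname{vol}Q(z)\le C$ by Lemma 3.2, we obtain (8) and (9). □

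We can now state the main result.

**Theorem 3.9.** *Let $2\le k\le n$ and $\varepsilon\in(0,1]$.*

*(i) If A1 is valid and $\delta=\varepsilon$, then Algorithm 1 returns an $(\varepsilon,\varepsilon)$-solution after at most $C\varepsilon^{-n/2}$ oracle calls.*

*(ii) If A2 is valid and $\delta=\varepsilon$, then the expected number of calls is at most*

$$C\min\big\{\varepsilon^{-n/2},\ \sigma^{-(n-k+1)}\varepsilon^{-(k-1)/2}\big\}.$$

*(iii) If A2 is valid, $\delta=0$ and $\varepsilon\le\sigma$, then Algorithm 1 almost surely returns an $(\varepsilon,0)$-solution. The expected number of calls is at most $C\sigma^{-n}(\sigma/\varepsilon)^{(k-1)/2}$.*

*Proof.* The output is correct by Theorem 3.6. If $\delta=\varepsilon$, the zero vector is a correction whenever $\tau\le\varepsilon/8$, so $N_\tau=0$ at these levels. At the other levels, $N_\tau\le C\tau^{-n/2}$ by Lemma 3.2, and $\mathbb EN_\tau$ is bounded by (8) under A2. Both bounds form geometric series, since $k\ge2$. Lemma 3.7 gives (i) and (ii).

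For (iii), we use (8) at the levels $\tau\ge\sigma\varepsilon/8$. Their total contribution is at most

$$C\sigma^{-(n-k+1)}(\sigma\varepsilon)^{-(k-1)/2}=C\sigma^{-n}(\sigma/\varepsilon)^{(k-1)/2}.$$

At a level $\tau<\sigma\varepsilon/8$, every remaining cell is $\alpha$-critical with $\alpha=8\tau/\varepsilon<1$ by Lemma 3.5 (ii). Moreover, $\tau\le\sigma^2$. By (9), all these levels together contribute at most

$$C\sigma^{-n-1}\sum_{\tau<\sigma\varepsilon/8}\big(\tau^{1/2}+\tau^{(k+1)/2}\varepsilon^{-k}\big)\le C\sigma^{-n}\big((\varepsilon/\sigma)^{1/2}+(\sigma/\varepsilon)^{(k-1)/2}\big).$$

Since $\varepsilon\le\sigma$, the claimed bound follows. In particular, $\sum_\tau N_\tau$ is almost surely finite, and then the algorithm stops. □

The same estimate describes the set $\Sigma$ of all Pareto critical points, which contains every local weak Pareto optimum. Let $\mathcal H^{k-1}$ denote the Hausdorff measure of dimension $k-1$.

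**Corollary 3.10.** *Let A2 be valid. Then $\mathcal H^{k-1}(\Sigma)$ is bounded by a random variable with expectation at most $C\sigma^{-(n-k+1)}$. Moreover, almost surely, every multiplier satisfying (2) at a feasible point has $\lambda(I)>0$.*

*Proof.* Cover the whole of $\Omega$ by cells of level $\tau$ as in Step 1. By Lemma 3.4, $\Sigma$ is covered by at most $N(\tau,1)$ sets of diameter at most $\sqrt\tau$. Thus $\mathcal H^{k-1}(\Sigma)\le C\liminf\tau^{(k-1)/2}N(\tau,1)$ along $\tau=2^{-j}$, and the first claim follows from (8) and Fatou's lemma. If (2) holds with $\lambda(I)=0$, then $N(\tau,0)\ge1$ for all small $\tau$. By (9), this has probability zero. □

The second claim excludes the degenerate case in which stationarity of the improvement function says nothing about the objectives. For related qualitative transversality results for DC functions, see [9, 25].

## 4 Lower bounds and comparison with general nonconvex methods

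In this section, $\Omega=B$ and $m=0$. The results extend to any $m$ by adding the base constraints $\bar f_l\equiv-2$, which no perturbation makes active.

A possibly randomized method is *reliable* if, for every problem satisfying A1 and every choice of the returned subgradients, it gives an $(\varepsilon,\varepsilon)$-solution with probability at least $2/3$. A method is *blind* if its oracle returns only the values and Clarke subgradients of the functions $f_i$. This is the information used by a general nonconvex method. A blind method may still know that a decomposition satisfying A1 exists.

Our examples have the following form. Let $A=100k$, and let $\beta,\rho\in(0,\frac1{16}]$ satisfy $\beta\rho=A\sqrt n\,\sigma$. For $w$ in a finite set $W$, choose distinct points $c_w\in\frac14B$ and vectors $U_w\in\mathbb R^k$ with zero coordinate sum such that

$$A\rho\,\|c_w-c_{w'}\|\le\|U_w-U_{w'}\|_\infty\le\|c_w-c_{w'}\|^2/A\qquad\text{for all }w,w'\in W.\tag{15}$$

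In particular, different points $c_w$ are at least $A^2\rho$ apart. With the coordinate vectors $e_i$, define

$$\bar f_i(x)=\beta\min_{w\in W}\big\{U_{w,i}+\|x-c_w-\rho e_i\|^2\big\},\qquad\bar p_i(x)=\big(\beta+\tfrac1{16}\big)\|x\|^2,\qquad\bar q_i=\bar p_i-\bar f_i.\tag{16}$$

The function $\bar q_i$ is the sum of $\frac1{16}\|x\|^2$ and a convex polyhedral function with Lipschitz constant at most $\frac18$. Thus A2 is valid, and the perturbed components are $\frac34$-Lipschitz on $2B$. We fix an arbitrary outcome of the perturbation and consider the set of nearly optimal points

$$G=\{z\in\tfrac12B\mid\varphi(f(z))\ge-\varepsilon\}.$$

The first lemma uses the standard technique of hiding a local improvement, applied to one fixed problem as in [2].

**Lemma 4.1.** *On the perturbed problem (16), every reliable method makes at least $c\,\varepsilon^{-n/2}\operatorname{vol}G$ calls in expectation. Every reliable blind method makes at least $c\,\varepsilon^{-n}\operatorname{vol}G$ calls in expectation.*

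*Proof.* Let $z\in G$ and $u=f(z)$. Any solution of the problem has $t(u)\ge\varphi(u)-\varepsilon\ge-2\varepsilon$. Subtract from all objectives a function $\chi$ with $\chi(z)=3\varepsilon$. Any solution of the modified problem has $t(u)\le-3\varepsilon$. Hence the two problems have no common solution.

For the first claim, add $\chi(x)=\max\{0,\,3\varepsilon-\frac1{16}\|x-z\|^2\}$ to each $q_i$. The function $\frac1{16}\|x\|^2+\chi(x)$ is the maximum of $\frac1{16}\|x\|^2$ and an affine function with slope $z/8$, so A1 remains valid. The components are unchanged outside $z+rB$, where $r=\sqrt{48\varepsilon}$.

For the second claim, add $\max\{3\varepsilon,\frac14\|x-z\|\}$ to each $q_i$ and $\frac14\|x-z\|$ to each $p_i$. Again A1 is valid and $\chi(z)=3\varepsilon$. The objectives are unchanged outside $z+rB$, where now $r=12\varepsilon$.

In both cases, run the method on the two problems with the same random choices. If it makes no call in $z+rB$, the runs coincide and at least one of them fails. Thus, on the original problem, it makes a call in $z+rB$ with probability at least $1/3$. Integration over $z\in G$ shows that the expected number of calls is at least $\operatorname{vol}G/(3\operatorname{vol}(rB))$. □

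**Lemma 4.2.** *We have $\operatorname{vol}G\ge c\,|W|\,\rho^{k-1}\min\{\rho,\sqrt{\varepsilon/\beta}\}^{\,n-k+1}$.*

*Proof.* Put $a_i=\rho e_i-v_i/(2\beta)$ and $U'_{w,i}=U_{w,i}+v_i^Tc_w/\beta$, and note that $\|v_i\|/\beta\le\rho/A$. Up to additive constants, which do not affect $G$,

$$f_i(x)=\beta\min_{w\in W}\big\{U'_{w,i}+\|x-c_w-a_i\|^2\big\}.$$

The simplex $S=\operatorname{conv}\{a_1,\dots,a_k\}$ lies in $2\rho B$. The matrix with columns $a_i$ has smallest singular value at least $\rho/2$, so $\mathcal H^{k-1}(S)\ge c\rho^{k-1}$.

Fix $w\in W$ and $a\in S$. We claim that for every $x$ there is $i\in I$ with

$$f_i(x)/\beta\ge U'_{w,i}+\|a-a_i\|^2.\tag{17}$$

Let $c_{w'}$ be a centre nearest to $x$. For $w''\ne w'$ and $s=\|c_{w''}-c_{w'}\|\ge A^2\rho$, we have $\|x-c_{w''}\|\ge s/2$. By (15),

$$U'_{w'',i}+\|x-c_{w''}-a_i\|^2\ge U'_{w',i}-2s^2/A+(s/2-2\rho)^2\ge U'_{w',i}+16\rho^2.$$

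Hence, for all $i\in I$,

$$f_i(x)/\beta\ge U'_{w',i}+\min\{16\rho^2,\|x-c_{w'}-a_i\|^2\},\qquad\text{while}\quad\|a-a_i\|^2\le16\rho^2.$$

If $w'=w$, write $a=\sum_i\lambda_ia_i$ as a convex combination. Since $a$ minimizes $\sum_i\lambda_i\|\cdot-a_i\|^2$, some $i$ satisfies $\|x-c_w-a_i\|\ge\|a-a_i\|$, and (17) follows. If $w'\ne w$, put $s=\|c_{w'}-c_w\|$. The coordinates of $U_{w'}-U_w$ have zero sum, so by (15) one of them is at least $A\rho s/k$. For this index, $U'_{w',i}-U'_{w,i}\ge99\rho s\ge16\rho^2$, and (17) follows again.

Now let $z=c_w+a+d$, where $d$ is orthogonal to all differences $a_i-a_j$ and $\|d\|\le\min\{\rho,\sqrt{\varepsilon/\beta}\}$. Then $f_i(z)\le\beta(U'_{w,i}+\|a-a_i\|^2)+\varepsilon$ for all $i\in I$, and $\|z-c_w\|\le3\rho$. By (17), $z\in G$. The sets of such points are disjoint for different $w$, and adding their volumes completes the proof. □

**Theorem 4.3.** *Let $2\le k\le n$, $\Omega=B$ and $m=0$. There is $\sigma_0>0$, depending only on $n$ and $k$, such that for every $0<\sigma\le\sigma_0$ there are base components satisfying A2 with the following property. For every outcome of the perturbation and every $\varepsilon\in(0,1]$,*

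*(i) each reliable method makes, in expectation, at least*

$$c\min\big\{\varepsilon^{-n/2},\ \sigma^{-\gamma}\varepsilon^{-(k-1)/2}\big\}\quad\text{calls;}$$

*(ii) each reliable blind method makes, in expectation, at least*

$$c\min\big\{\varepsilon^{-n},\ \sigma^{-\gamma}\varepsilon^{-(n+k-1)/2}\big\}\quad\text{calls.}$$

*Here $\gamma=n-k+1$ if $2(k-1)>n$, and $\gamma=(n-k+1)/2$ otherwise.*

*Proof.* By Lemma 4.1, it suffices to obtain $\operatorname{vol}G\ge c\min\{1,\sigma^{-\gamma}\varepsilon^{(n-k+1)/2}\}$. If $2(k-1)\le n$, take a single centre $c_w=0$ with $U_w=0$, and let $\rho=\frac1{16}$. Then $\beta=16A\sqrt n\sigma$, and Lemma 4.2 gives the required bound.

If $2(k-1)>n$, take $\beta=\frac1{16}$, so that $\rho=16A\sqrt n\sigma$. By Lemma 4.2, it suffices to satisfy (15) with $|W|\ge c\rho^{-n}$. We use a Cantor type construction in the spirit of Whitney [24]. Let $b=8^{k-1}$ and $D=\{0,\dots,b-1\}^n$. Since $(b^2/8)^{k-1}=b^{2k-3}\ge b^n$, there is an injection $\iota:D\to\{0,\dots,b^2/8-1\}^{k-1}$. For words $w=(w_0,\dots,w_{T-1})\in W=D^T$, put

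$$\tilde c_w=\sum_{j<T}(2-2^{-j})\,b^jw_j,\qquad\tilde U_w=\sum_{j<T}(b/2)^{2j}\iota(w_j).$$

If $j$ is the highest position at which $w$ and $w'$ differ, summing the geometric series over the lower positions gives

$$(b/2)^j\le\|\tilde c_w-\tilde c_{w'}\|_\infty\le2b^{j+1},\qquad\tfrac12(b/2)^{2j}\le\|\tilde U_w-\tilde U_{w'}\|_\infty\le(b/2)^{2j+2}.$$

Append to $\tilde U_w$ the negative of its coordinate sum. Since $(b/2)^2\ge b$, there is $C_0$, depending only on $n$ and $k$, such that $\|\tilde c_w\|\le C_0b^T$ and

$$\|\tilde c_w-\tilde c_{w'}\|/C_0\le\|\tilde U_w-\tilde U_{w'}\|_\infty\le C_0\|\tilde c_w-\tilde c_{w'}\|^2.$$

Let $\mu=A^2C_0^2\rho$, $c_w=\mu\tilde c_w$ and $U_w=AC_0\rho\mu\,\tilde U_w$. Then (15) holds. Choose the largest $T$ with $\mu C_0b^T\le\frac14$, which is possible when $\sigma_0$ is small. Then $c_w\in\frac14B$ and $|W|=b^{nT}\ge c\rho^{-n}$. □

Choosing $\sigma\le\varepsilon$ in Theorem 4.3 gives the worst-case lower bounds $c\varepsilon^{-n/2}$ and $c\varepsilon^{-n}$. For fixed $\sigma$, the theorem shows that the exponent $(k-1)/2$ in Theorem 3.9 is optimal. It also shows that hiding the components raises the smoothed cost by a factor of order at least $\varepsilon^{-n/2}$. When $2(k-1)>n$, Theorem 3.9 (ii) is optimal up to a constant simultaneously for all $\varepsilon\le1$ and $\sigma\le\sigma_0$.

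## 5 Conclusions

We have given a method which approximates and certifies the whole global Pareto front of a nonsmooth constrained multiobjective DC problem on a compact convex set. In a fixed dimension and after a random affine perturbation of fixed size, it needs $O(\varepsilon^{-(k-1)/2})$ oracle calls in expectation, even when exact feasibility is required. This rate is optimal among reliable methods, and no reliable method can attain it from the values and subgradients of the functions alone. For certified global optimization, this proves an advantage of DC information of the kind observed numerically in [18].

For $2(k-1)\le n$, the optimal exponent of $1/\sigma$ in Theorem 3.9 (ii) lies between $(n-k+1)/2$ and $n-k+1$, and its value remains open. Algorithm 1 retains all Pareto critical points, so discarding dominated cells may improve the upper bound. We have made no numerical experiments, and a practical implementation would need a cheaper construction of the frames.
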